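# A Short Polar Coding Proof of the Mondelli–Hassani–Urbanke Bound for the Primitive Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the primitive relay channel, a relay overhears the source and helps the destination over a separate noiseless link. Mondelli, Hassani, and Urbanke found a rate that interpolates between decode-and-forward and compress-and-forward. They showed that polar codes achieve it with complexity $\Theta(n\log n)$ and error probability $O(2^{-n^\beta})$, for any $\beta<1/2$. Their proof relies on existing polar schemes for both relaying strategies and on punctured polar codes. We prove the whole theorem, for a binary input and finite output alphabets, from binary source polarization alone. The source and the relay generate their sequences with the same sampling rule, and the message is stored in the seed of this rule. Each block then has exactly the intended i.i.d. distribution, and the error analysis is a union bound over single bits.

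## I. Introduction

The relay channel [1] models a source that communicates with a destination with the help of a third terminal. Its two basic coding strategies are due to Cover and El Gamal [2]. In decode-and-forward the relay recovers the message, and in compress-and-forward it describes what it has observed. The channel is called *primitive* when the relay reaches the destination through a separate noiseless link, see [3]. Versions of both strategies based on polar codes [4] appear in [5] and, for general relay channels, in [6].

Mondelli, Hassani, and Urbanke [7, Theorem 1] combined the two strategies by letting a decode-and-forward block carry the excess bits of a compress-and-forward block. Their argument is brief because the coding is done elsewhere: it invokes the two polar schemes of [6], and then the punctured polar codes of [8] to adjust the two block lengths. It also uses two constructions, according to whether the relay or the destination has the better channel. El Gamal, Gohari, and Nair [9] later showed that the mixed lower bound of [2, Theorem 7] is at least as large as the rate of [7]. This second route goes through a more general random coding theorem, and it does not give the claims on polar codes.

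We prove the rate, the complexity, and the error bound together, and we quote only the source polarization theorem. The proof rests on the rule
$$U_i=\mathbb 1\{\omega_i<p_i\},$$
where $\omega_i$ is a uniform seed and $p_i$ is a successive cancellation probability. Polarization says that, for almost every index, one side of this comparison can be replaced by $1/2$. The source writes a message bit by choosing between $\omega_i$ and $1-\omega_i$, which leaves the seed uniform. Hence there is no need for the usual comparison, in total variation, between the law induced by a polar encoder and the ideal law. We use no relay, channel, or Wyner–Ziv coding theorem and no puncturing, and one construction covers both cases of [7].

Several ingredients are borrowed. Splitting time between the two strategies while pooling the link is the idea of [7]. Sriramu, Barsz, Polito, and Wagner [10] used the threshold rule with a shared seed for exact channel simulation. The information sets and the shaping by shared randomness follow Honda and Yamamoto [11], and the nested sets used for compression follow [12] and [5]. Repeating bits in adjacent blocks, with one receiver decoding forwards and the other backwards, is the chaining of Hassani and Urbanke [13], see also [14]. Our contribution is to assemble these ideas so that the distribution stays exact at both terminals.

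Section II recalls the known bounds and source polarization. Section III states and proves the theorem. Section IV gives a numerical example, and Section V concludes.

## II. Existing Bounds and Tools

The source sends a binary input $X$ over a memoryless channel $p(y,z|x)$. The relay receives $Y$ and the destination receives $Z$. The relay acts causally, and its link carries $\lfloor NC\rfloor$ bits during $N$ channel uses. Given $p_X$ and a test channel $p_{V|Y}$, all information quantities refer to the law $p(x)p(y,z|x)p(v|y)$. Alphabets are finite, logarithms are in base two, and error probabilities are averaged over a uniform message. In [7], $X,Y,Z,V,C$ are called $X_{\rm S},Y_{\rm SR},Y_{\rm SD},\hat Y_{\rm SR},C_{\rm RD}$.

### A. Decode-and-Forward and Compress-and-Forward Lower Bounds

Decode-and-forward achieves $\min\{I(X;Y),\,I(X;Z)+C\}$. Compress-and-forward achieves $I(X;V,Z)$ when $I(Y;V|Z)\le C$, see [2], [3]. We recall these bounds only for comparison.

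### B. Source Polarization

Let $N$ be a power of two and let $G_N$ be the polar transform, an invertible binary matrix. Fix $\gamma\in(0,1/2)$. The following standard result comes from [15], [16], [11], and it is stated in this form in [14, Section III-A].

**Fact 1.** *Let $(W^N,T^N)$ consist of $N$ i.i.d. copies of $(W,T)$, with $W$ binary. Set $U=W^NG_N$ and*
$$p_i=\mathbb P(U_i=1\mid U^{i-1},T^N),\qquad \zeta_i=\mathbb E\big[2\sqrt{p_i(1-p_i)}\big].$$
*Then $\zeta_i\ge1-2^{-N^\gamma}$ for $NH(W|T)+o(N)$ indices, and $\zeta_i\le 2^{-N^\gamma}$ for $N-NH(W|T)+o(N)$ indices. Successive cancellation computes $p_1,\dots,p_N$, each from $T^N$ and the preceding bits, in $O(N\log N)$ real operations in total.*

For $W\in\{0,1\}^s$, we apply $G_N$ to each of the $s$ coordinate sequences of $W^N$ and concatenate the results into $U\in\{0,1\}^{sN}$. We write $p_i(W|T)$ for the corresponding $p_i$. The least error probability in guessing $U_i$ from $(U^{i-1},T^N)$ is
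$$e_i(W|T)=\mathbb E\min\{p_i,1-p_i\}=\tfrac12-\mathbb E\,|p_i-\tfrac12|.$$
Set $\delta=2^{-N^\gamma/2}$, take $N$ so large that $\delta<1/4$, and define the disjoint sets
$$\mathcal H_{W|T}=\{i:e_i(W|T)\ge\tfrac12-\delta\},\qquad \mathcal L_{W|T}=\{i:e_i(W|T)\le\delta\}.$$
We omit $T$ when it is constant.

We have $e_i\le\zeta_i$, and Jensen's inequality gives $\frac12-e_i\le\frac12\sqrt{1-\zeta_i^2}\le\sqrt{1-\zeta_i}$. So $\mathcal H_{W|T}$ and $\mathcal L_{W|T}$ contain the two kinds of indices counted in Fact 1. Applying Fact 1 to each coordinate of $W$, with $T$ and the earlier coordinates as side information, we obtain by the chain rule
$$|\mathcal H_{W|T}|=NH(W|T)+o(N),\qquad |\mathcal L_{W|T}|=sN-NH(W|T)+o(N).\tag{1}$$

## III. Main Result

**Theorem 2** ([7, Theorem 1]). *Consider a primitive relay channel with binary input and finite output alphabets. Choose $p_X$ and $p_{V|Y}$, with $V$ finite, and set*
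$$a=I(Y;V|Z),\qquad b=\max\{0,\,I(X;Y)-I(X;Z)\}.$$
*Assume that*
$$I(X;Y)<I(X;Z)+C,\qquad a\ge C,\tag{2}$$
*and that $a\ne b$, so that the following rate is defined:*
$$R_{\rm new}=\frac{(C-b)\,I(X;V,Z)+(a-C)\max\{I(X;Y),I(X;Z)\}}{a-b}.\tag{3}$$
*Then $R_{\rm new}$ is achievable. More precisely, for any $\beta\in(0,1/2)$ there are polar coding schemes, one for each large block length $n$, with rate tending to $R_{\rm new}$, encoding and decoding complexity $\Theta(n\log n)$, and error probability $O(2^{-n^\beta})$.*

**Remark 3.** By (2), we have $b\le C\le a$. The condition $a\neq b$ excludes only the case $a=C=0$, where the formula of [7] reads $0/0$. The channel symmetry and the cardinality bound on $V$ assumed in [7] are not needed.

The erasure relay channel is the running example of [7]. Let $h_2$ denote the binary entropy function.

**Corollary 4.** *Let $Y$ and $Z$ be the outputs of independent erasure channels with erasure probabilities $\varepsilon_Y$ and $\varepsilon_Z$. Pick $\hat\varepsilon\in[0,1]$ and set $\eta=1-(1-\varepsilon_Y)(1-\hat\varepsilon)$ and*
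$$a=h_2(\eta)+\varepsilon_Z(1-\eta)-(1-\varepsilon_Y)h_2(\hat\varepsilon),\qquad b=\max\{0,\varepsilon_Z-\varepsilon_Y\}.$$
*If $\varepsilon_Z-\varepsilon_Y<C\le a$ and $a\neq b$, then the conclusion of Theorem 2 holds with*
$$R_{\rm new}=\frac{(C-b)(1-\eta\varepsilon_Z)+(a-C)(1-\min\{\varepsilon_Y,\varepsilon_Z\})}{a-b}.$$

The corollary follows by taking $X$ uniform and obtaining $V$ from $Y$ through a further erasure of probability $\hat\varepsilon$.

*Proof of Theorem 2.* We first describe what can be recovered in a single block of length $N$. We then use many such blocks, and the relay compresses in a fraction $\lambda=(C-b)/(a-b)$ of them. Fix $\gamma\in(\beta,1/2)$, and label the values of $V$ by elements of $\{0,1\}^s$.

**Step 1: Sampling.** Given an i.i.d. sequence $T^N$ and an independent seed $\omega$ with i.i.d. uniform entries in $[0,1]$, set successively
$$U_i=\mathbb 1\{\omega_i<p_i(W|T)\},\tag{4}$$
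and invert the transform to get $W^N$. Each bit is drawn from its correct conditional law, so $(W^N,T^N)$ is exactly i.i.d. Furthermore,
$$\mathbb P\big(U_i\ne\mathbb 1\{\omega_i<\tfrac12\}\big)\le\delta\qquad\text{for } i\in\mathcal H_{W|T},\tag{5}$$
$$\mathbb P\big(U_i\ne\mathbb 1\{\tfrac12<p_i(W|T')\}\big)\le\delta\qquad\text{for } i\in\mathcal L_{W|T'}.\tag{6}$$
The event in (5) requires $\omega_i$ to fall between $p_i$ and $1/2$. Since $\omega_i$ is independent of $p_i$, it has probability $\mathbb E|p_i-\frac12|$. The event in (6) has probability $e_i(W|T')$, for any side information $T'$ that is jointly i.i.d. with $W$.

All terminals share two independent seeds, $\omega\in[0,1]^N$ and $\omega'\in[0,1]^{sN}$. To send a word $m\in\{0,1\}^N$, the source replaces $\omega_i$ by $1-\omega_i$ wherever $m_i=1$. It then samples $X^N$ by (4), with no side information, and transmits it. To compress, the relay samples $V^N$ from $Y^N$ by (4), with seed $\omega'$.

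The modified seed is still uniform. Hence, *for every fixed $m$, the sequence $(X^N,Y^N,Z^N,V^N)$ is i.i.d. with law $p(x)p(y,z|x)p(v|y)$.*

**Step 2: Recovering $m$.** For $T\in\{Y,\,Z,\,(V,Z)\}$, let $\mathcal I_T=\mathcal H_X\cap\mathcal L_{X|T}$. Side information cannot increase $e_i$, so
$$\mathcal H_{X|T}\subseteq\mathcal H_X\setminus\mathcal I_T\subseteq\mathcal L_{X|T}^{\,c}.$$
By (1), this gives $|\mathcal I_T|=NI(X;T)+o(N)$.

*A terminal that knows $T^N$ and the entries of $m$ outside $\mathcal I_T$ recovers $m$, except with probability $2N\delta$.* It reconstructs the bits $U_i$ of the source in order. For $i\notin\mathcal I_T$, it knows the modified seed and repeats the computation of the source. For $i\in\mathcal I_T$, it uses
$$U_i=\mathbb 1\{\tfrac12<p_i(X|T)\},\qquad m_i=U_i\oplus\mathbb 1\{\omega_i<\tfrac12\}.$$
Each identity fails with probability at most $\delta$, the first by (6) and the second by (5) for the modified seed. If none fails, every step is correct by induction on $i$.

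**Step 3: Recovering $V^N$.** Let $U'$ be the transform of $V^N$. Since $V-Y-Z$ is a Markov chain, $e_i(V|Y)\le e_i(V|Z)$. Thus $\mathcal H_{V|Y}$ and $\mathcal L_{V|Z}$ are disjoint, and by (1) the set $\mathcal J$ of the remaining indices has size
$$|\mathcal J|=N\big(H(V|Z)-H(V|Y)\big)+o(N)=Na+o(N).$$

*From $Z^N$ and $U'_{\mathcal J}$, the destination recovers $V^N$, except with probability $sN\delta$.* Going through the indices in order, it takes $U'_i=\mathbb 1\{\omega'_i<\frac12\}$ on $\mathcal H_{V|Y}$ and $U'_i=\mathbb 1\{\frac12<p_i(V|Z)\}$ on $\mathcal L_{V|Z}$. The claim follows again from (5) and (6).

**Step 4: The code.** Choose $\mathcal A\subseteq\mathcal I_Z\setminus\mathcal I_Y$ and $\mathcal B\subseteq\mathcal I_Y\setminus\mathcal I_Z$ of the same size, as large as possible. Let $\mathcal D=\mathcal I_Y\setminus(\mathcal I_Z\cup\mathcal B)$. Then
$$|\mathcal D|=\max\{0,|\mathcal I_Y|-|\mathcal I_Z|\},\qquad |\mathcal I_Y\cup\mathcal I_Z|-|\mathcal A|=\max\{|\mathcal I_Y|,|\mathcal I_Z|\}.\tag{7}$$

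Given $n$, let $N$ be the power of two in $[n/\log n,\,2n/\log n)$, and set $k=\lfloor n/N\rfloor-1$ and $c=\lfloor NC\rfloor$. We have $|\mathcal D|=Nb+o(N)$. For large $n$, the strict inequality in (2) gives $|\mathcal D|\le c$, and $a>b$ gives $|\mathcal D|<|\mathcal J|$. Let $t$ be the largest integer in $[0,k]$ such that
$$t|\mathcal J|+(k-t)|\mathcal D|\le kc.\tag{8}$$
As $n\to\infty$, we have $k\to\infty$ and $t/k\to\lambda$.

The source sends words $m^1,\dots,m^k$ in $k$ consecutive blocks, as in Step 1.

- *Blocks $j\le t$.* The word $m^j$ vanishes outside $\mathcal I_{(V,Z)}$. The relay compresses and forwards $U'_{\mathcal J}$. The destination recovers $V^N$ by Step 3, and then $m^j$ by Step 2.

- *Blocks $j>t$.* The word $m^j$ vanishes outside $\mathcal I_Y\cup\mathcal I_Z$, and the words satisfy
$$m^{t+1}_{\mathcal A}=0,\qquad m^{j+1}_{\mathcal A}=m^j_{\mathcal B}\quad(t<j<k),\qquad m^k_{\mathcal B}=0.$$
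The relay forwards $m^j_{\mathcal D}$. If there is anything to forward, then $\mathcal A=\mathcal I_Z\setminus\mathcal I_Y$ by maximality. So the relay knows $m^j$ outside $\mathcal I_Y$ once it has decoded the preceding words, and it applies Step 2 for $j=t+1,\dots,k$. The destination applies Step 2 for $j=k,\dots,t+1$. The entries that it needs are $m^j_{\mathcal B}$, known from the later words, and $m^j_{\mathcal D}$, received from the relay.

The relay queues its bits and sends up to $c$ of them per block, starting one block late. If a backlog forms, it grows by $|\mathcal J|-c$ in each of the first $t$ rounds, and then shrinks by $c-|\mathcal D|$ per round until it is empty. By (8), all bits arrive within $(k+1)N\le n$ channel uses.

**Step 5: Performance.** The message fills the unconstrained entries of the words. By (7), their number is
$$t\,|\mathcal I_{(V,Z)}|+(k-t)\max\{|\mathcal I_Y|,|\mathcal I_Z|\}-O(N).$$
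Since $kN/n\to1$ and $N/n\to0$, the rate tends to
$$\lambda I(X;V,Z)+(1-\lambda)\max\{I(X;Y),I(X;Z)\}=R_{\rm new}.$$

Fix a message. The first decoding error, if there is one, is made by a decoder whose inputs are correct. Its probability is therefore covered by the bounds of Steps 2 and 3, which add up to at most $(s+4)N\delta$ per block. The total is at most $(s+4)n\delta$, and this is $O(2^{-n^\beta})$ because $N\ge n/\log n$ and $\gamma>\beta$. The same bound holds for a uniform message, so it holds for some fixed value of $(\omega,\omega')$. We make this value part of the code.

Finally, each block requires a bounded number of polar transforms and successive cancellation passes. The complexity is thus $\Theta(kN\log N)=\Theta(n\log n)$. $\blacksquare$

## IV. Numerical Example

Consider the erasure relay channel with $\varepsilon_Y=0.5$, $\varepsilon_Z=0.85$, and $C=0.99125$, and take $\hat\varepsilon=0$. Then $a=1.425$ and $b=0.35$, so the relay compresses in a fraction $\lambda\approx0.597$ of the blocks. These blocks have rate $0.575$, and the others have rate $0.5$. The overall rate is approximately $0.545$, which is the value reported in [7].

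## V. Concluding Remarks

The theorem of Mondelli, Hassani, and Urbanke follows from source polarization and the two single-bit estimates (5) and (6). Both estimates can be applied directly to the code, because its blocks have exactly the i.i.d. law. Using a growing number of equal blocks realizes any time-sharing fraction and any large total length, which is why puncturing is unnecessary.

The repetition in Step 4 serves only to align $\mathcal I_Y$ with $\mathcal I_Z$, and it disappears when these sets are nested. As in [11], the seeds are fixed by averaging. We do not give an explicit choice for them, and the complexity bound counts real operations once the seeds and the index sets are fixed.
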